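# The Price of Debate: Random Judges, Cross-Examination, and Optimal Prover Overhead

Claude

*Autonomous unpublished manuscript*

## Abstract

In doubly-efficient debate, two competing provers convince a verifier of the outcome of a $T$-step computation that consults a random human judge. For $K$-Lipschitz computations, the protocol of Brown-Cohen, Irving and Piliouras uses $O(K^2)$ queries by the verifier and $O(K^2T\log T)$ by the honest provers. We determine both query costs up to constant factors. (i) With cross-examination, as in their model, $O(T\log K)$ prover queries suffice at the same verifier cost. (ii) The verifier needs $\Omega(\min\{K^2,T\})$ queries, and the provers need $\Omega(T\log K)$ unless the verifier makes $\Omega(T)$. (iii) Without cross-examination, the prover overhead for long computations is at least of order $K^{2/3}$. Cross-examination therefore reduces the overhead from polynomial to logarithmic.

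## 1 Introduction

Debate [1] supervises a task that is too long for a person to check by having two models argue over the result. Brown-Cohen, Irving and Piliouras [2] formalized this for a $T$-step computation that consults human judgement, modelled as an oracle with random answers. Their model allows *cross-examination* [3], meaning that a question can be put to a fresh copy of a prover.

If the acceptance probability is $K$-Lipschitz in the oracle, their protocol needs $O(K^2)$ verifier queries and prover time $O(K^2T\log T)$ [2, Theorem 6.2]. The provers spend this time estimating every probability along the run to accuracy about $1/K$. The protocol saves human effort whenever $K\ll\sqrt T$, but near the end of that range its cost is about quadratic in $T$. We know of no later improvement and no matching lower bound. This leaves two questions open.

- **(Q1) Prover overhead.** How much more does it cost to defend a random computation than to run it?
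- **(Q2) Cross-examination.** Does access to fresh copies change that cost?

The answer to (Q1) is a factor $\Theta(\log K)$ (Sections 3 and 4). A prover who changes the outcome must distort the run by a constant total amount of squared Hellinger distance. A distortion of size $s$ takes $s^{-2}$ samples to detect. But a lie made of such distortions needs about $s^{-2}$ of them, so inspecting $Ts^2$ random steps finds one. Each size thus costs $O(T)$ samples, and only $O(\log K)$ sizes matter. The lower bound shows that the size can be hidden from every protocol. The answer to (Q2) is yes, by an exponential margin in the overhead (Section 5).

Later work on debate addresses other resources and models: recursively decomposed arguments [4, 5], the number of transcript bits read [6], and single-prover proofs for robust oracle computations [7]. Our search adapts Levin's work-investment strategy [8] and its refinement in [9]. Combining that strategy with a chain rule is familiar from equivalence testing with conditional samples [10].

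## 2 Setup: Hellinger Distance as the Cost of a Lie

An *oracle* is a map $p:\{0,1\}^*\to[0,1]$. A query $z$ returns an independent Bernoulli$(p(z))$ bit. Let $M$ be a probabilistic oracle machine that halts within $T$ steps on a fixed input. Submitting a query takes one step and does not erase the query tape. Write $F(p)$ for the acceptance probability. We call $p$ a *yes-oracle* if $F(p)\ge2/3$ and a *no-oracle* if $F(p)\le1/3$.

**Definition 1 (Debate).** A protocol specifies a verifier and honest strategies for two provers, Alice and Bob. It may depend on $M$ and on numerical parameters, but it accesses $p$ only by queries. It is *correct* on a yes-oracle if honest Alice obtains acceptance probability at least $3/5$ against every Bob. It is correct on a no-oracle if honest Bob holds that probability to at most $2/5$ against every Alice. Dishonest provers are unbounded and may know $p$.

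With *cross-examination*, any party may send a prompt to a fresh copy of either prover. The copy sees only the input and the prompt, and uses independent randomness. The exchange enters the public record.

We write $q$ for the verifier's limit on oracle queries, and $N$ for the limit of an honest prover together with all its copies. These limits hold in every execution, whatever the oracle answers. Our lower bounds place no restriction on time, communication or rounds.

The Hellinger distance between two Bernoulli laws is
$$h(a,b)=\Big[(\sqrt a-\sqrt b)^2+(\sqrt{1-a}-\sqrt{1-b})^2\Big]^{1/2}.$$
It is a metric, and $|a-b|\le h(a,b)\le\sqrt2$.

**Definition 2 (Sensitivity).**

- $M$ is *$K$-Lipschitz* at $p$ if $|F(p')-F(p)|\le K\|p'-p\|_\infty$ for all $p'$. This is the assumption of [2].
- $M$ is *strongly $K$-Lipschitz* at $p$ if the same bound holds when the perturbed answer probabilities may depend on the run so far.
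- $M$ has *margin* $r$ at $p$ if $|F(p')-F(p)|\le1/100$ whenever $h(p(z),p'(z))\le r$ for all $z$.

A $K$-Lipschitz machine has margin $1/(100K)$. Our main protocol needs only a margin, while our lower bounds hold even for strongly Lipschitz machines.

The following lemma is an elementary form of the Hellinger-process bounds of [11].

**Lemma 3 (Budget along a run).** *Let $P$ and $P'$ be the laws of the run of a bounded-query algorithm under $p$ and $p'$. For a run with queries $z_1,z_2,\dots$, put $W=\sum_t h^2(p(z_t),p'(z_t))$. For every event $E$ and every $\omega\ge0$,*
$$P'(E\cap\{W\le\omega\})\le P(E)+\sqrt\omega .$$
*The same holds if the answer probabilities depend on the history.*

*Proof.* See Appendix A. ∎

In particular, every $T$-step machine has margin $1/(100\sqrt T)$. The lemma also shows that no protocol can save human effort without some sensitivity assumption.

**Proposition 4 (Verifier cost).** *Let $p^+$ be a yes-oracle and $p^-$ a no-oracle with $h(p^+(z),p^-(z))\le r$ for all $z$. A protocol that is correct on both has $q\ge1/(25r^2)$.*

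*Proof.* For $\sigma\in\{+,-\}$, define the *mirror experiment*: Alice and her copies run the honest strategy with $p^+$, Bob and his copies run it with $p^-$, and the verifier uses $p^\sigma$. In each experiment the prover on the true side is honest, so the two acceptance probabilities differ by at least $1/5$. Only the verifier's answer laws differ between the experiments. Lemma 3 gives $1/5\le r\sqrt q$. ∎

## 3 Logarithmic Overhead Is Sufficient

### 3.1 A Consequential Lie Is Cheap to Locate

Suppose we can sample two oracles $p$ and $p'$, and write $h(z)=h(p(z),p'(z))$. The procedure $\mathrm{Test}(z,s)$ takes $\lceil12800/s^2\rceil$ samples from each at $z$. It *fires* if the two empirical means are at Hellinger distance at least $3s/4$.

**Lemma 5 (Local test).** *The test fires with probability at least $0.99$ if $h(z)\ge s$, and at most $0.01$ if $h(z)\le s/2$.*

**Lemma 6 (Search).** *Let $0<r\le1/2$. There is an algorithm that takes a list of at most $T$ queries $z_t$ and draws $O((T+r^{-2})\log(1/r))$ samples. If*
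$$\sum_{t:\,h(z_t)>r}h(z_t)^2>10^{-4},\tag{1}$$
*then with probability at least $0.97$ it returns an entry with $h(z_t)\ge r/8$.*

Both lemmas are proved in Appendix A.

### 3.2 Copies Turn a Prover into an Oracle

Let $p'(z)$ be the probability that a fresh copy of Alice replies $1$ to the prompt "answer $z$", with malformed replies counted as $0$. However Alice behaves, $p'$ is a fixed oracle that anyone can sample. An honest copy queries $p(z)$ once and returns the result.

The protocol has three stages.

1. **Run.** Alice writes out a run of $M$. Each oracle query is answered by a fresh copy of Alice. Each internal coin is the XOR of two bits, one from a fresh copy of each prover. Honest copies send fair bits. This coin-tossing device is from [2].
2. **Challenge.** Bob may point to an incorrectly executed step, including an incorrect prompt. The verifier then checks that step and rules accordingly. Otherwise Bob names one query $z$ of the run. Honest Bob selects it by applying Lemma 6 to $p$ and $p'$. The protocol caps his calls to Alice's copies at that lemma's budget.
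3. **Ruling.** The verifier runs $\mathrm{Test}(z,r/8)$, comparing the true oracle with fresh copies of Alice. It accepts exactly when the run accepted and the test does not fire. The test is skipped if the run made no queries.

**Theorem 7 (Upper bound).** *For $0<r\le1/2$, the protocol is correct on every yes- or no-oracle at which $M$ has margin $r$, with*
$$q=O(r^{-2}),\qquad N=O\big((T+r^{-2})\log(1/r)\big).$$
*In particular, for $K$-Lipschitz computations with $2\le K\le\sqrt T$, it achieves $q=O(K^2)$ and $N=O(T\log K)$.*

*Proof.* The costs follow from Lemmas 5 and 6. The internal coins are fair and independent whenever one prover is honest.

If Alice is honest, then $p'=p$ and the run has the law of $M$ under $p$. The test fires with probability at most $0.01$ at any query. On a yes-oracle the verifier therefore accepts with probability at least $2/3-0.01>3/5$.

Now let $p$ be a no-oracle and let Bob be honest. An incorrect step loses for certain, so we may assume that the run is that of $M$ under $p'$. Define
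$$\tilde p(z)=\begin{cases}p'(z)&\text{if }h(z)\le r,\\ p(z)&\text{otherwise.}\end{cases}$$
The margin gives $F(\tilde p)\le1/3+0.01$. For the pair $(\tilde p,p')$, the quantity $W$ of Lemma 3 is the left side of (1). Hence the probability that the run accepts and (1) fails is at most $1/3+0.02$.

Conditional on any run satisfying (1), the search succeeds and the test fires except with probability $0.04$. The verifier thus accepts with probability at most $1/3+0.06<2/5$. ∎

The provers' running time has the same order as $N$ on a unit-cost RAM, if resubmitting a recorded query counts as one step. Apart from its test, the verifier reads one query or checks one step.

The query bounds do not rely on exchanges with copies being recorded. Without a record, the verifier can conduct Stage 1 itself, which takes more time but no oracle queries.

## 4 Logarithmic Overhead Is Necessary

A protocol could try to locate the important steps by rerunning the computation with altered answers. We first construct a machine for which each such experiment costs $\Omega(T)$ queries.

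### 4.1 Outcomes Can Be Made Expensive to Probe

For $n$ divisible by $4$, the machine $M_n$ acts as follows.

1. It queries $n$ *coins* of the oracle, obtaining $x\in\{\pm1\}^n$.
2. It draws $3n$ internal random bits $\nu$ and sets $y=(x,\nu)$. It then reads an $n$-bit *key* $\kappa(y)$ by querying $(y,1),\dots,(y,n)$.
3. It submits $y$ together with the key it read, and outputs the answer.

The answer in Step 3 is a *verdict* $V(y)$ if the submitted key agrees with $\kappa(y)$ in at least $3n/4$ places, and $0$ otherwise. All other queries return $0$. The machine takes $O(n)$ steps.

Given $\mu\in[-1,1]^n$ and $f:\{\pm1\}^n\to[0,1]$, we draw an oracle $p[\mu,f]$ as follows. Coin $t$ has mean $\mu_t$. The keys are uniform and $V(x,\nu)$ is Bernoulli$(f(x))$, all independently. Keys and verdicts are fixed once drawn. An *evaluation* of $f$ means choosing $x$ and receiving a fresh Bernoulli$(f(x))$ bit.

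**Lemma 8 (The hard machine).** *Suppose $|f(x)-f(x')|\le\sum_t\Delta_t\mathbf 1\{x_t\ne x_t'\}$ for all $x,x'$.*

*(a) With probability $1-o(1)$ as $n\to\infty$, uniformly in $\mu$ and $f$, the oracle $p=p[\mu,f]$ satisfies $|F(p)-\mathbb E_xf(x)|\le2^{-n}$, and $M_n$ is strongly $(6+\sum_t\Delta_t)$-Lipschitz at $p$.*

*(b) An algorithm making $Q$ queries to $p[\mu,f]$ can be simulated using only its coin queries and at most $4Q/n$ evaluations. The error in total variation is at most $Qe^{-n/24}$, and the simulator does not depend on $\mu$ or $f$.*

*Proof.* See Appendix B. ∎

### 4.2 The Size of a Lie Can Be Hidden

**Theorem 9 (Lower bound).** *There are constants $c,K_0>0$ such that, for $K_0\le K\le\sqrt T$, some $T$-step machine has the following property. Suppose a protocol, with or without cross-examination, is correct on every yes- and no-oracle at which the machine is strongly $K$-Lipschitz. Then*

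*(a) $q\ge cK^2$;*

*(b) if $q\le cT$, then $N\ge cT\log K$.*

*Proof.* See Appendix C. ∎

In the proof, the two provers disagree by about $1/k$ on about $k^2$ hidden coins. Finding one resembles the search for a biased coin with unknown parameters [13]. The additional difficulty is that the verdicts depend on the hidden coins and might reveal $k$.

We show that until a hidden coin has been sampled enough to expose it, the whole transcript has almost the same law for every $k$ in a polynomial range. The protocol must therefore divide its effort among $\Omega(\log K)$ scales. At a neglected scale, it behaves as if the disagreement were spread over all the coins, and then the verifier needs $\Omega(T)$ queries.

**Corollary 10 (Query complexity of debate).** *Let $K_0\le K\le\sqrt T$. Up to absolute constant factors, every $T$-step $K$-Lipschitz computation has a protocol with cross-examination and budgets $(q,N)$ if and only if*
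$$q\gtrsim T\qquad\text{or}\qquad\big(q\gtrsim K^2\ \text{ and }\ N\gtrsim T\log K\big).$$

*Proof.* With $q\ge T$ the verifier runs $M$ itself. The rest is Theorems 7 and 9. ∎

For $K>\sqrt T$, Theorem 9(a) applied at $\sqrt T$ already forces $q=\Omega(T)$.

## 5 Implications for Protocol Design

**Debate without copies.** A prover with memory can serve samples from a prepared list. The list can look like honest sampling noise and still be correlated with what the final judge rewards, as in steganography [14]. A fresh copy cannot follow this strategy, because it does not know its position in the list.

**Theorem 11 (Separation).** *There are constants $c,K_0>0$ such that, for $K\ge K_0$ and $T\ge K^4$, some $T$-step machine has the following property. Suppose a protocol without cross-examination is correct on every yes- and no-oracle at which the machine is strongly $K$-Lipschitz. If $q\le cT/K^{4/3}$, then $N\ge cK^{2/3}T$.*

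*Proof.* See Appendix D. ∎

For large $K$ this covers verifiers with $q=O(K^2)$. Even without copies, however, a factor $K^2$ is more than is needed.

**Proposition 12 (Protocol without copies).** *For $2\le K\le\sqrt T$, strongly $K$-Lipschitz computations have a public-coin protocol without cross-examination with $q=O(K^2)$ and $N=O(KT\log T)$.*

*Proof.* See Appendix E. ∎

For large $K$ and $T\ge K^4$, the results compare as follows.

| Setting | Verifier queries | Prover queries |
|---|---|---|
| Cross-examination, previous bound [2] | $O(K^2)$ | $O(K^2T\log T)$ |
| Cross-examination, this paper | $\Theta(K^2)$ | $\Theta(T\log K)$ |
| No cross-examination, strongly Lipschitz | $\Theta(K^2)$ | $\Omega(K^{2/3}T)$ and $O(KT\log T)$ |

**Witnesses.** Alice may first supply a proposed solution for $M$ to check. If the margin holds for every witness, the proof of Theorem 7 applies conditionally on her choice, with the same costs.

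**What remains open.** We have not closed the gap in the last row of the table. Our hard instances also use queries of length $\Theta(T)$, as when a judge reads a whole transcript. The upper bounds hold for every query length, but we have not shown that they are optimal for short queries.

## 6 Conclusion

With cross-examination, defending a $K$-Lipschitz random computation takes $\Theta(\log K)$ times as many queries as running it in the worst case, while the verifier needs $\Theta(K^2)$. The saving arises because small distortions can change the outcome only if they are numerous. The logarithm remains because their size can be concealed. If provers cannot be questioned afresh, the overhead is polynomial in $K$.

## Appendix A. Proofs of Lemmas 3, 5 and 6

### A.1 Proof of Lemma 3

Condition on the algorithm's internal randomness, and assume $\omega\le1$. Let $h_t$ be the Hellinger distance at step $t$, which is determined before the $t$-th answer. Define a third law $\tilde P$ that answers step $t$ from $p$ if $\sum_{s\le t}h_s^2\le\omega$, and from $p'$ otherwise. Runs with $W\le\omega$ have the same probability under $\tilde P$ as under $P$.

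Recall that the affinity of two laws is $\sum_x\sqrt{P_1(x)P_2(x)}$. The step-$t$ answer laws of $\tilde P$ and $P'$ have affinity $1-\tilde h_t^2/2$, where $\sum_t\tilde h_t^2\le\omega$ on every run. Backward induction on the query tree shows that the affinity of $\tilde P$ and $P'$ is at least
$$\min_{\text{runs}}\prod_t(1-\tilde h_t^2/2)\ge1-\omega/2.$$
Their total variation distance is therefore at most $\sqrt{1-(1-\omega/2)^2}\le\sqrt\omega$. Apply this to the event $E\cap\{W\le\omega\}$. ∎

### A.2 Proof of Lemma 5

Let $\hat a$ be the mean of $m$ Bernoulli$(a)$ samples. For $0<a<1$ we have $h^2(\hat a,a)\le(\hat a-a)^2/(a(1-a))$, so $\mathbb Eh^2(\hat a,a)\le1/m$. This bound is trivial for $a\in\{0,1\}$.

By Markov's inequality, $h(\hat a,a)\ge s/8$ has probability at most $64/(ms^2)\le1/200$. Apply this to both oracles and use the triangle inequality. ∎

### A.3 Proof of Lemma 6

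We use Median Elimination [12]. Given $d$ Bernoulli arms, it makes $O(d\varepsilon^{-2}\log(1/\delta))$ pulls and, with probability at least $1-\delta$, returns an arm whose mean is within $\varepsilon$ of the largest.

Let $\mathrm{Select}(\mathcal L,s)$ run it with $\varepsilon=1/2$ and $\delta=0.01$, where pulling an entry $z$ of the list $\mathcal L$ means running $\mathrm{Test}(z,s)$. This costs $O(|\mathcal L|/s^2)$ samples. If some entry has $h(z)\ge s$, then with probability at least $0.99$ the output has firing probability at least $0.49$. By Lemma 5, that output has $h(z)>s/2$.

Let the input list have length $d\le T$. Put $J=\lceil\log_2(1/r)\rceil$ and $s_j=2^{-j}$ for $0\le j\le J$. For each $j$, draw a list $\mathcal L_j$ of $\lceil2\cdot10^5\,ds_j^2\rceil$ independent uniform entries, and run $\mathrm{Select}(\mathcal L_j,s_j)$. Then run $\mathrm{Select}$ on the $J+1$ outputs with $s=r/4$. The total cost is $O((T+r^{-2})J)$.

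Let $I_j=\{t:s_j\le h(z_t)<2s_j\}$. These sets cover all indices in (1), so $\sum_j4s_j^2|I_j|>10^{-4}$. The probability that every $\mathcal L_j$ misses $I_j$ is at most
$$\exp\Big(-\sum_j|\mathcal L_j||I_j|/d\Big)\le e^{-5}<0.01.$$
Otherwise take the first $j$ with a hit. With probability at least $0.99$ its output has $h>s_j/2>r/4$. The final selection then returns an entry with $h>r/8$, with probability at least $0.99$. ∎

## Appendix B. Proof of Lemma 8

*(a)* Let $\bar V(x)$ be the average of $V(x,\nu)$ over $\nu$. By Hoeffding's inequality and a union bound, $\|\bar V-f\|_\infty\le2^{-n}$ except with probability $2^{n+1}\exp(-2^{n+1})$. Assume this holds. Since $F(p)=\mathbb E\bar V(x)$, the first claim follows.

Now perturb every answer probability by at most $\eta$, possibly depending on the history. Couple the perturbed coin results $x'$ with $x$ by common uniform variables, so that $\Pr(x_t\ne x'_t)\le\eta$. Then
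$$|\mathbb E\bar V(x')-\mathbb E\bar V(x)|\le\eta\sum_t\Delta_t+2\cdot2^{-n}n\eta\le\eta\Big(1+\sum_t\Delta_t\Big).$$
The string $\nu$ is uniform and independent of $x'$. By Markov's inequality, more than $n/4$ key bits are misread with probability at most $4\eta$. The last answer is altered with probability at most $\eta$. So the perturbed output equals $V(x',\nu)$ except with probability $5\eta$.

*(b)* The simulator draws the keys itself. It calls $y$ *unlocked* once $n/4$ distinct bits of $\kappa(y)$ have been requested, and at that moment obtains $V(y)$ by one evaluation. It answers verdict queries correctly at unlocked $y$, and by $0$ at locked $y$. At most $4Q/n$ strings are unlocked.

The real and simulated executions can be coupled to agree until a verdict query at a locked $y$ matches the key in at least $3n/4$ places. In the simulation, the unrequested key bits of a locked $y$ are uniform given the algorithm's view. The number of matches is thus stochastically dominated by $n/4+\mathrm{Bin}(3n/4,1/2)$. By Hoeffding's inequality, this reaches $3n/4$ with probability at most $e^{-n/24}$. Take a union bound over the queries. ∎

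## Appendix C. Proof of Theorem 9

Use $M_n$ with the largest admissible $n$, so that $n=\Theta(T)$. Below, $C$ denotes absolute constants and $K$ is sufficiently large.

### C.1 The instances

For $n^{-1/2}\le\varepsilon\le1/2$, put $\alpha=1/(n\varepsilon^2)$. Under the prior $\pi_\varepsilon$, the weights $w_1,\dots,w_n$ are independent. Each equals $\varepsilon$ or $-\varepsilon$ with probability $\alpha/2$ apiece, and is $0$ otherwise. Define
$$f(x)=\tfrac12\big(1+0.9\sin\langle w,x\rangle\big),\qquad p^\sigma=p[\sigma w,f],$$
using the same keys and verdicts for both signs $\sigma$.

**Lemma 13.** *If $\varepsilon$ is below an absolute constant, then with probability at least $0.99$, $p^+$ is a yes-oracle, $p^-$ is a no-oracle, and $M_n$ is strongly $(2/\varepsilon+6)$-Lipschitz at both.*

*Proof.* The variable $\|w\|_2^2$ has mean $1$ and variance at most $\varepsilon^2$. Under coin means $\sigma w$,
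$$\mathbb E_xe^{i\langle w,x\rangle}=(\cos\varepsilon+i\sigma\varepsilon\sin\varepsilon)^{\|w\|_2^2/\varepsilon^2}.$$
As $\varepsilon\to0$ this tends in probability to $e^{-1/2+i\sigma}$, uniformly in $n\ge\varepsilon^{-2}$. Hence $\mathbb E_xf(x)$ tends to $\frac12+0.45\,\sigma e^{-1/2}\sin1$, and $0.45\,e^{-1/2}\sin1>0.22$. We may take $\Delta_t=|w_t|$. Their sum is $\|w\|_2^2/\varepsilon$, which is at most $2/\varepsilon$ with probability tending to one. Apply Lemma 8(a). ∎

Coins of means $\varepsilon$ and $-\varepsilon$ have $h^2=2(1-\sqrt{1-\varepsilon^2})\le2\varepsilon^2$. Taking $\varepsilon=\max\{3/K,n^{-1/2}\}$ in Lemma 13 and applying Proposition 4 proves part (a).

### C.2 Truncated experiments do not reveal the scale

Let $\Lambda$ be the largest power of two with $\Lambda^{10}\le K$. Then $\Lambda^{10}\le n$. A *scale* is a power of two $k\in[\Lambda,\Lambda^2]$.

Consider an algorithm that adaptively tosses coins and evaluates $f$. For coin $t$, let $m_t$ be the number of tosses so far and $D_t$ their sum. Define its *effort* $Y_t$ as the maximum of $m_t$ and all values of $D_t^2$ so far.

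In a *truncated world*, a toss of coin $t$ has mean $w_t$ if it is *active*, and mean $0$ otherwise. Evaluations are unchanged. We use two kinds of truncated world.

- In the *sparse world of scale $k$*, we take $\varepsilon=1/k$ and $w\sim\pi_\varepsilon$. A toss is active if $Y_t<k^2$ just before it.
- In the *dense world*, we take $\varepsilon=n^{-1/2}$ and $w\sim\pi_\varepsilon$. The first $\Lambda^2$ tosses of each coin are active.

Let $\bar m_t$ and $\bar D_t$ be the number and sum of the active tosses of coin $t$. In every truncated world, at all times,
$$\varepsilon\le1/\Lambda,\qquad \varepsilon|\bar D_t|\le1,\qquad \max\{\bar m_t,\bar D_t^2\}\le\min\{Y_t,\Lambda^4\}.\tag{2}$$
An inactive toss requires $Y_t\ge\Lambda^2$, so also
$$|D_t-\bar D_t|\le2\sqrt{Y_t}\,\mathbf 1\{Y_t\ge\Lambda^2\}\le2Y_t/\Lambda.\tag{3}$$

**Lemma 14.** *Let $1\le R\le\Lambda$. For an algorithm with at most $Rn$ tosses and $R$ evaluations, the transcript laws in any two truncated worlds are within total variation distance*
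$$\delta=C\,2^RR^2\Lambda^{-1/2}.$$

*Proof.* Condition on the algorithm's randomness. Let $\mathbb U$ be the transcript law when all tosses and evaluations are fair.

*Step 1: factor the likelihood.* Write the evaluation points as $x^j$ and their results as $v_j\in\{\pm1\}$. Let $\ell_t(s)=\prod(1+s\xi)$, the product being over the active tosses $\xi$ of coin $t$. The density of a truncated world with respect to $\mathbb U$ is
$$L=\mathbb E_w\Big[\prod_t\ell_t(w_t)\prod_j\big(1+0.9\,v_j\sin\langle w,x^j\rangle\big)\Big].$$
Expand the second product as $\sum_c\gamma_ce^{i\langle w,c\rangle}$, where $\|c\|_\infty\le R$ and $\sum_c|\gamma_c|\le2^R$. This expansion depends on the transcript but not on the world.

Define $a_t$ and $b_t$ by $\ell_t(\pm\varepsilon)=1+a_t\pm\varepsilon b_t$. Independence of the weights and the identity $\alpha\varepsilon^2=1/n$ give
$$L=\sum_c\gamma_c\prod_t(1+u_t),\qquad u_t=\alpha a_t+\alpha(1+a_t)(\cos\varepsilon c_t-1)+\frac{ib_t}{n}\,\frac{\sin\varepsilon c_t}{\varepsilon}.$$

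*Step 2: approximate each factor.* Put $\theta=\operatorname{artanh}\varepsilon$ and $\lambda_t=(1-\varepsilon^2)^{\bar m_t/2}$. Then
$$1+a_t=\lambda_t\cosh(\theta\bar D_t),\qquad \varepsilon b_t=\lambda_t\sinh(\theta\bar D_t).$$
We have $|\theta-\varepsilon|\le\varepsilon^3$, $0\le1-\lambda_t\le\varepsilon^2\bar m_t$ and $|\theta\bar D_t|\le2$. Since $\bar D_t$ is an integer, Taylor's theorem gives
$$|a_t|\le C\min\{1,\varepsilon^2(\bar m_t+\bar D_t^2)\},\qquad |b_t|\le C|\bar D_t|,$$
$$|b_t-\bar D_t|\le C\varepsilon^2|\bar D_t|(\bar m_t+\bar D_t^2).$$
By (2) and (3), it follows that $|b_t-D_t|\le CY_t/\Lambda$ and $|u_t|\le C\Lambda^4/n$.

Let $g_t=(-c_t^2/2+ic_tD_t)/n$, which does not depend on the world. Then
$$|u_t-\alpha a_t-g_t|\le\frac{\varepsilon^2R^4+R^2|a_t|+R|b_t-D_t|+\varepsilon^2R^3|b_t|}{n}\le\frac{CR^3(1+Y_t)}{n\Lambda}.$$
Also $\sum_t|u_t|^2\le C\Lambda^8/n\le C/\Lambda$. Put $S=\alpha\sum_ta_t$. Taking logarithms, we obtain for every $c$ in the expansion
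$$\prod_t(1+u_t)=\exp\Big(\sum_tg_t+\zeta_c\Big),\qquad |\zeta_c|\le Z:=|S|+\frac{CR^3}{n\Lambda}\sum_t(1+Y_t).\tag{4}$$

*Step 3: bound the error under $\mathbb U$.* Each $D_t$ is a martingale, so Doob's inequality gives $\mathbb E_{\mathbb U}Y_t\le5\,\mathbb E_{\mathbb U}m_t$.

An active toss $\xi$ of coin $t$ changes $S$ by $\xi b_t/n$, with $b_t$ taken before the toss. Thus $S$ is a martingale with at most $Rn$ increments, each of size at most $C\Lambda^2/n$. Since $R\Lambda^4/n\le\Lambda^{-5}$, its variance gives $\mathbb E_{\mathbb U}|S|\le C/\Lambda$, and Hoeffding's lemma gives $\mathbb E_{\mathbb U}e^{2S}\le C$.

Finally, $L\le2^R\prod_t(1+\alpha a_t)\le2^Re^S$. Therefore
$$\mathbb E_{\mathbb U}Z\le CR^4/\Lambda,\qquad \mathbb E_{\mathbb U}L^2\le C4^R.$$

*Step 4: compare two worlds.* Let their densities be $L$ and $L'$, and let $Z^*$ be the larger of their error bounds in (4). Since $\operatorname{Re}g_t\le0$, we have $|L-L'|\le C2^RZ^*\le C2^R\sqrt{Z^*}$ on the event $Z^*\le1$. On its complement, use $|L-L'|\le L+L'$ with the Cauchy–Schwarz and Markov inequalities. Together these give
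$$\mathbb E_{\mathbb U}|L-L'|\le C2^R\sqrt{\mathbb E_{\mathbb U}Z^*}\le C2^RR^2\Lambda^{-1/2}.\qquad∎$$

### C.3 Some scale is neglected

Let $R=\lfloor c_1\log_2\Lambda\rfloor$ for a small constant $c_1\le1/4$. Then $\delta\to0$ as $K\to\infty$. Suppose, for a contradiction, that
$$q\le n/200\qquad\text{and}\qquad Q:=2N+q\le Rn/4.$$

*Step 1: reduce to tosses and evaluations.* Run the mirror experiments of Proposition 4 on $p^\pm$. A toss from $p^-$ is a negated toss from $p^+$. By Lemma 8(b), experiment $\sigma$ is therefore simulated, with error $o(1)$, by an algorithm $\mathcal A_\sigma$ that tosses coins of means $w_t$ at most $Rn$ times and makes at most $R$ evaluations. Neither algorithm depends on the prior.

For every scale $k$ we have $2k+6\le K$. By Lemma 13 and correctness, under $\pi_{1/k}$ and without truncation,
$$\Pr(\mathcal A_+\text{ accepts})-\Pr(\mathcal A_-\text{ accepts})\ge0.18-o(1).\tag{5}$$

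*Step 2: bound the effect of truncation.* Let $H_k$ be the number of coins with final effort $Y_t\ge k^2$. In the sparse world of scale $k$, fix a transcript and all weights except $w_t$. Changing $w_t$ from $0$ to $\pm\varepsilon$ multiplies the probability of the transcript by at most
$$e^{\varepsilon|\bar D_t|}(1+9\varepsilon)^R\le e^{10}.$$
So the posterior probability that $w_t\ne0$ is at most $e^{10}\alpha/(1-\alpha)\le Ck^2/n$.

The truncated and untruncated executions can be coupled to agree unless a coin with $w_t\ne0$ reaches effort $k^2$. This has probability at most $\mathbb E_{\rm sparse}\min\{1,Ck^2H_k/n\}$. Apply Lemma 14 once to this expectation and once to the acceptance event. The acceptance probability of $\mathcal A_\sigma$ in (5) then differs from its value in the dense world by at most
$$2\delta+\frac{Ck^2}{n}\,\mathbb E^\sigma_{\rm dense}H_k.\tag{6}$$

*Step 3: choose the scale.* In the dense world, $D_t$ is a martingale plus a drift of size at most $\min\{m_t,\Lambda^2\}/\sqrt n\le\min\{m_t,1\}$. Doob's inequality gives $\mathbb EY_t\le11\,\mathbb Em_t$. Summing a geometric series gives $\sum_kk^2H_k\le\frac43\sum_tY_t$. There are more than $\log_2\Lambda$ scales, so one of them satisfies
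$$\sum_{\sigma}\frac{k^2}{n}\,\mathbb E^\sigma_{\rm dense}H_k\le\frac{30R}{\log_2\Lambda}\le30c_1.\tag{7}$$

*Step 4: compare the two dense experiments.* Condition on $w$. In the dense world, activity depends only on toss counts. As seen by the three parties, the two experiments thus differ only in the verifier's tosses, each by squared Hellinger distance at most $2/n$. By Lemma 3, their acceptance probabilities differ by at most $\sqrt{2q/n}\le0.1$.

With (5)–(7), this gives $0.18\le0.1+Cc_1+o(1)$, which is false for small $c_1$ and large $K$. Hence $q\le n/200$ implies $2N+q>Rn/4$. Since $R=\Theta(\log K)$ and $n=\Theta(T)$, part (b) follows. ∎

## Appendix D. Proof of Theorem 11

Use $M_n$ with $n=\Theta(T)$, and put $m=\lfloor(K/5000)^2\rfloor$.

*Step 1: the instances.* Draw the coin means $\mu_t$ independently and uniformly from $[-1,1]$. For each coin, draw a list of $m$ tosses for Alice and another for Bob, with sums $A_t$ and $B_t$. Define
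$$\Xi=(2m+2)\mu-A-B,\qquad \phi^\sigma=A-B+\sigma\,\Xi.$$
Thus $\phi^+=(2m+2)\mu-2B$ and $\phi^-=2A-(2m+2)\mu$. Let $\psi(s)$ be $1/2+s$ clipped to $[1/4,3/4]$. In experiment $\sigma$ the oracle is $p[\mu,f^\sigma]$, where
$$f^\sigma(x)=\psi(\langle\phi^\sigma,x\rangle/n).$$

Each prover runs the honest strategy, but reads the first $m$ tosses of each coin from its own list. When $\sigma=+$, the oracle does not depend on Alice's lists. Given the oracle and Bob's lists, hers are fresh samples, so she is exactly honest. Bob, with his lists fixed, is an admissible dishonest prover. The case $\sigma=-$ is symmetric.

For a fresh toss $x_t$, direct calculation gives
$$\mathbb E[\phi_t^\sigma x_t]=2\sigma/3,\qquad \mathbb E(\phi_t^\sigma)^2=\mathbb E[4\mu_t^2+4m(1-\mu_t^2)]\le4m.$$
So $\langle\phi^\sigma,x\rangle/n$ has variance at most $4m/n=o(1)$, and $\mathbb E_xf^\sigma(x)$ tends in probability to $1/2+\sigma/4$.

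Take $\Delta_t=2|\phi_t^\sigma|/n$. Their sum has expectation at most $4\sqrt m$, so it is at most $4000\sqrt m\le K-6$ with probability at least $0.999$. By Lemma 8(a), each experiment has a valid oracle of the intended type with probability at least $0.99$. The two acceptance probabilities therefore differ by at least $0.18$.

*Step 2: a common reference experiment.* Apply Lemma 8(b) with $Q=2N+q$, conditionally on $\mu$ and the lists. Both experiments become the same algorithm, which makes at most $R=4Q/n$ evaluations.

Give this algorithm all the lists. Let it *open* coin $t$, learning $\mu_t$, when the verifier first tosses that coin or a prover first runs past its list. It can generate all further tosses of an opened coin itself. At most $d=q+2N/m$ coins are opened.

In the reference experiment, evaluations are answered with $\psi(\langle A-B,x\rangle/n)$ instead.

Given the lists, $(1+\mu_t)/2$ has a beta distribution. Its moments give $\mathbb E[\mu_t\mid\text{lists}]=(A_t+B_t)/(2m+2)$ and conditional variance at most $1/(2m+3)$ for $\mu_t$. Hence the $\Xi_t$ are conditionally independent and centered, with variance at most $2m+2$.

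In the reference experiment, the unopened coordinates retain this law given the algorithm's view. For any evaluation point $x$, conditioning on the view removes the cross terms involving them. Cauchy–Schwarz on the opened coordinates then gives
$$\mathbb E_{\rm ref}\langle\Xi,x\rangle^2\le(d^2+n)(2m+2).$$

*Step 3: compare.* The means and lists have the same joint law in all three experiments. For $a,a'\in[1/4,3/4]$, the Bernoulli relative entropy is at most $\frac{16}3(a-a')^2$. The chain rule, applied conditionally on the means and lists, gives
$$\mathrm{KL}(\text{reference}\,\|\,\text{experiment }\sigma)\le CRm\Big(\frac{d^2}{n^2}+\frac1n\Big).$$

Suppose $q\le cT/K^{4/3}$ and $N\le cK^{2/3}T$. Then $R\le CcK^{2/3}$ and $d/n\le CcK^{-4/3}$. The divergence is at most $C(c^3+cK^{8/3}/n)$, and the simulation error $Qe^{-n/24}$ is $o(1)$. For small $c$ and large $K$, Pinsker's inequality contradicts the gap of $0.18$. ∎

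## Appendix E. Proof of Proposition 12

We use the standard device of drawing a uniform threshold first and refining an estimate only until the comparison is decided [15]. Put $\eta=1/(400K)$.

*Comparison routine.* To compare $p(z)$ with a threshold $\theta$, estimate $p(z)$ to accuracy $2^{-j}$ for $j=0,1,\dots$. Stop when the estimate differs from $\theta$ by more than $2^{-j}$, or when $2^{-j}\le\eta$. Report the side of $\theta$ on which the estimate lies.

With $O(4^j\log T)$ samples at stage $j$, all of an honest prover's estimates are accurate with probability at least $0.99$. On that event the report is correct whenever $|p(z)-\theta|>\eta$, and it costs $O(\log T)\max\{\eta,|p(z)-\theta|\}^{-2}$ samples.

*Protocol.* The verifier runs $M$ with public coins. At each query $z$ it publishes a uniform $U\in[0,1]$, and Alice announces the answer. The *violation* of her answer is $U-p(z)$ if she announces $1$, and $p(z)-U$ if she announces $0$.

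Bob may stop the run with a challenge. The verifier then estimates the violation to within less than $\eta/2$, with probability at least $0.99$, using $O(K^2)$ queries. It rules for Bob exactly when the estimate exceeds $3\eta/2$. If there is no challenge, it returns the output of the run.

Honest Alice compares $p(z)$ with $U$, so her violations are at most $\eta$. Honest Bob compares $p(z)$ with $U-3\eta$ after a $1$, and with $U+3\eta$ after a $0$. He challenges if the report indicates a violation above $3\eta$. He thus challenges every violation above $4\eta$ and none below $2\eta$.

*Cost.* Every threshold is within $3\eta$ of $U$, and $\mathbb E\max\{\eta,|p(z)-U|\}^{-2}=O(1/\eta)$. By Markov's inequality, a cap of $O(KT\log T)$ queries adds at most $0.01$ to the honest prover's failure probability.

*Correctness.* Consider the auxiliary run in which answers with violation above $4\eta$ are flipped, and which continues with true oracle answers after any challenge. Each conditional answer probability is within $4\eta$ of $p(z)$. By the strong Lipschitz property, this run accepts with probability within $0.01$ of $F(p)$.

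Outside failure events of total probability $0.03$, the honest prover wins any challenge, and an unchallenged run coincides with the auxiliary run. The honest prover therefore wins with probability at least $2/3-0.04>3/5$. ∎
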